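# Listing the Explanations of Naive Bayes and Other Linear Classifiers with Fewest Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PI-explanations of a two-class linear classifier, and so of a Naive Bayes Classifier (NBC), can be enumerated with linear delay once the features are sorted [12]. This paper asks how much of one explanation must be rewritten to obtain the next, when the order is chosen as well as possible. For $n$ features and any fixed number $k$ of classes, we show that the worst-case answer is $\Theta(n^{1-1/k})$ features per explanation, amortized over long lists. For two classes and $b$-bit weights the answer is $\Theta(\min\{\sqrt n,\ b/\log b\})$, and we give an enumeration algorithm with this amortized running time. Furthermore, two-class explanations can be enumerated with constant delay if they are reported as segments of an array.

## 1 Introduction

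A PI-explanation of a prediction is a minimal set of features whose values force that prediction [16]. Marques-Silva, Gerspacher, Cooper, Ignatiev and Narodytska [12] showed how to enumerate the PI-explanations of a two-class linear classifier. Their algorithm edits one set of features in place, and spends $O(n)$ time between outputs after an initial sort.

Editing in place raises a question that does not arise when each explanation is written out in full: *how many edits are needed?* The number of edits bounds from below the running time of any enumerator that maintains the characteristic vector of the explanation. It is also paid by any application that updates its state whenever a feature enters or leaves, e.g. to track which data points an explanation covers. For arbitrary monotone classifiers, $\Omega(n)$ edits per explanation can be needed, since the explanations can form an error-correcting code.

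This paper answers the question for linear classifiers. Let $N$ be the number of explanations.

- For fixed $k$, some order uses $O(Nn^{1-1/k}+nN^{1-1/(k-1)})$ edits in total. Both terms are necessary, already for NBCs with boolean features. The first term dominates once $N\ge n^{1-1/k}$.
- For two classes and $b$-bit weights, $O(n+N\min\{\sqrt n,b/\log b\})$ edits suffice. This is optimal, and it is attained, running time included, by an algorithm using linear space.
- For two classes, the linear delay of [12] can be made constant if an explanation is reported as an unsorted segment of an array.

PI-explanations of linear classifiers are the complements of the maximal solutions of $k-1$ knapsack constraints (see e.g. [3, 10]). Earlier work generates such solutions with polynomial time per solution for one constraint [11, 14], and in incremental quasi-polynomial time for arbitrarily many [2]. Our two-class algorithms use a contracted form of the search tree of [12].

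Orders with few edits are known as Gray codes. The *feasible* solutions of one knapsack constraint with a given number of items have a Gray code that can be generated in constant amortized time [15]. Our lower bound shows that the *maximal* solutions admit nothing of this kind. The general method of [13] walks along the edges of a 0/1-polytope, but such edges can be long. For $d\ge2$, any $N$ sets from a system with shatter exponent $d$ can be ordered with $O(nN^{1-1/d})$ edits [5, 9]. This accounts for the shape of our second term, but it does not apply to explanations, which have unbounded VC-dimension. We know of no earlier sublinear upper bound, or superconstant amortized lower bound, for our problem.

Section 2 fixes notation, Section 3 presents the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 Preliminaries

**Explanations of linear classifiers.** The features are $[n]=\{1,\dots,n\}$. As in the extended linear classifiers (XLCs) of [12], a feature is either categorical or ranges over a bounded interval. Each of the $k$ classes has a score, which is a constant plus one term per feature. The term is a table entry for a categorical feature, and is linear for a real-valued one. The class with the highest score is predicted, with ties broken by a fixed order. An NBC has this form, with log-probabilities as scores.

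Fix an instance, and number the rivals of its predicted class by $j=1,\dots,d$, where $d=k-1$. Let $C_j$ be the lead of the predicted class over rival $j$. Let the *weight* $\delta_j(i)\ge0$ be the largest loss in this lead that changing feature $i$ can cause. If rival $j$ wins ties, we decrease $C_j$ slightly (by 1 for integer data). Write $\delta(i)\in\mathbb R^d$ for the vector of weights, $\delta(S)=\sum_{i\in S}\delta(i)$, and $C$ for the *budget* $(C_1,\dots,C_d)$.

Losses add up over features. Hence the features of $S$ can vary without affecting the prediction iff
$$\delta(S)\le C\quad\text{coordinatewise.}\tag{1}$$
We then call $S$ *free*. The PI-explanations are the complements of the maximal free sets. We write $\mathcal M$ for the family of maximal free sets, and $N=|\mathcal M|$.

Conversely, every system (1) with nonnegative integer data comes from an NBC with boolean features $e_i$. Give one class the score $0$, give rival $j$ the score $\sum_i\delta_j(i)(1-e_i)-C_j-\frac12$, and explain the all-ones instance. To obtain an NBC, take the coefficients of the $e_i$ as conditional log-odds, and choose the priors to match the constants up to a common shift.

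**Change cost.** The *distance* between two sets is the size of their symmetric difference. It is unaffected by complementing both. The *change cost* is
$$\operatorname{chg}(\mathcal M)=\min\sum_{p=1}^{N-1}|S_p\triangle S_{p+1}|,$$
where the minimum is over all orderings $S_1,\dots,S_N$ of $\mathcal M$. Only the sum can have a sublinear bound: one heavy feature and $n-1$ light ones can give exactly two explanations, at distance $n$.

**Model of computation.** Running times refer to a word RAM, with $b$-bit integer weights and words of at least $\max\{b,\log_2n\}$ bits. The leading bit of a word can be found in constant time [7]. An output designates a range of memory cells, as in [4].

**Running example.** Take two classes, weights $(1,1,3,3,6,8)$ and $C=8$. The maximal free sets are $\{1,2,3,4\}$, $\{1,2,5\}$ and $\{6\}$, so the explanations are $\{5,6\}$, $\{3,4,6\}$ and $\{1,2,3,4,5\}$. This order is optimal, with cost $3+4=7$.

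## 3 Listing Explanations with Few Changes

### 3.1 Two Classes

Features of weight zero occur in no explanation, and are discarded. Sort the others so that $0<\delta(1)\le\dots\le\delta(n)$, and let $W_\ell=\delta([\ell])$, with $W_0=0$.

**A tree with one node per explanation.** The nodes are sets $L\subseteq[n]$, and the root is $\emptyset$. With a node $L$ we associate:

- its *limit* $u=\min L-1$, with $u=n$ at the root;
- its *residual* $r=C-\delta(L)$;
- its *level* $\ell$, the largest index in $\{0,\dots,u\}$ with $W_\ell\le r$.

The children of $L$ are the sets $L\cup\{i\}$ with $\ell<i\le u$ and $\delta(i)\le r$. They are visited in increasing order of $i$.

**Proposition 1.** *The map $L\mapsto L\cup[\ell]$ is a bijection from the nodes to $\mathcal M$. The level of every node is $K(r)=\max\{\ell\le n:W_\ell\le r\}$.*

*Example 1.* In the running example the root has level 4. Its children are $\{5\}$, of level 2, and $\{6\}$, of level 0.

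**Enumeration with constant delay.** Computing $K(r)$ looks like a binary search. However, prefix sums of sorted weights are well spaced, and so a table of linear size suffices.

**Proposition 2.** *After $O(n\log n+b)$ preprocessing, and with $O(n+b)$ words of memory, the PI-explanations of a two-class XLC can be enumerated with constant worst-case delay. Each is reported as a segment of an array of features.*

**Enumeration with few changes.** Moving along a tree edge changes $L$ by one feature, but the level can jump by almost $n$. We therefore group the levels into bands, and serve one band at a time, as in the strip method for short tours in the plane [6]. For $b\ge2$, let
$$\beta(n,b)=\min\{\sqrt n,\ b/\log_2b\},\qquad\theta=\lceil\beta(n,b)\rceil+1.$$
Let $H(r)$ be the number of features of weight at most $r$. Put $q_0=0$ and, while $q_s\le n$,
$$q_{s+1}=H(W_{q_s})+\theta.\tag{2}$$
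The *bands* are the sets $[q_s,q_{s+1})\cap\{0,\dots,n\}$.

Algorithm 1 maintains a set $L$, a pointer $\ell^*$, and the characteristic vector of $[n]\setminus(L\cup[\ell^*])$. A *step* of the depth-first traversal enters or leaves a node.

```
Algorithm 1: Listing explanations with few changes
for each chunk of ⌈n/θ⌉ consecutive steps of the traversal:
    record the steps of the chunk
    for each band, from lowest to highest:
        replay the chunk, updating L; on entering a node whose level
            is in the band, move ℓ* to that level and report
        undo the updates to L
    replay the chunk once more, without reporting
```

**Proposition 3.** *If $\delta(n)\le2^b\delta(1)$, then $\operatorname{chg}(\mathcal M)=O(n+N\beta(n,b))$. For $b$-bit integer weights, with the preprocessing and memory of Proposition 2, Algorithm 1 reports its first $t$ explanations in time $O(n+t\beta(n,b))$, for every $t\le N$.*

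In particular, $\operatorname{chg}(\mathcal M)=O(n+N\sqrt n)$ for arbitrary real weights.

### 3.2 Any Fixed Number of Classes

With several rivals the features have no single order, and the tree is no longer available. We bound instead how many explanations can be far from each other.

**Proposition 4.** *For every fixed $k\ge2$ and every prediction of a $k$-class XLC,*
$$\operatorname{chg}(\mathcal M)=O\big(Nn^{1-1/k}+nN^{1-1/(k-1)}\big).$$

The idea is as follows. A *box* is the set of features whose weight vectors lie below a given vector. Up to an error of $O(\theta)$ features, there are only $O((n/\theta)^d)$ boxes. We show that each maximal free set is either close to a box, or has $\theta$ different approximate descriptions. A description consists of a box and a branching point of $\mathcal M$, and only $O(N)$ branching points are needed per box. So a family of explanations at mutual distance above a constant times $\theta$ has $O((n/\theta)^d(1+N/\theta))$ members. The factor $n^d/\theta^{d+1}$ multiplying $N$ drops below 1 at $\theta=n^{1-1/k}$.

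### 3.3 Lower Bounds

**Proposition 5.** *There are NBCs with $n$ boolean features, and predictions, with the following properties.*

1. *For fixed $k\ge2$ and all large $n$: $k$ classes, $N=2^{\Omega(n)}$, and $\operatorname{chg}(\mathcal M)=\Omega(Nn^{1-1/k})$.*
2. *For all large $n$ and $b$: two classes, $b$-bit integer weights, $N\ge2^{\lfloor\min\{n,b\}/32\rfloor}$, and $\operatorname{chg}(\mathcal M)=\Omega(N\beta(n,b))$.*
3. *For fixed $k\ge2$, all large $n$, and every integer $g\ge2$ with $g^{k-1}\le n/4$: $k$ classes, $N=\Theta(g^{k-1})$, and $\operatorname{chg}(\mathcal M)=\Omega(nN^{1-1/(k-1)})$.*

Items 1 and 3 match the two terms of Proposition 4. Item 2 matches Proposition 3, whose additive term $n$ is absorbed on these instances once $b\ge32\log_2n$.

The construction extends the running example. There, features $\{1,2\}$ and $\{3,4\}$ form blocks that no explanation splits, and the heavy features select how many blocks are freed. We use one chain of blocks per rival, and then replicate the instance along an error-correcting code.

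## 4 Conclusions

The explanations of a $k$-class linear classifier can be listed with $O(n^{1-1/k})$ amortized changes each, and no better bound holds, even for NBCs. For two classes the dependence on the precision of the weights is also determined, and an enumeration algorithm attains it. For $k\ge3$ our proof yields the order from a minimum spanning tree of the complete list, and its constant grows as $2^{O(k^2)}$. We leave open whether such an order can be generated in time proportional to its cost.

## References

1. I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9, 1993.
2. E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan, K. Makino. Dual-bounded generating problems: all minimal integer solutions for a monotone system of linear inequalities. *SIAM J. Comput.* 31, 2002.
3. R. Boumazouza, R. Elsaleh, M. Ducoffe, S. Bassan, G. Katz. FAME: formal abstract minimal explanation for neural networks. arXiv:2603.10661, 2026.
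4. F. Capelli, Y. Strozecki. Geometric amortization of enumeration algorithms. arXiv:2108.10208, 2021.
5. B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.
6. L. Few. The shortest path and the shortest road through $n$ points. *Mathematika* 2, 1955.
7. M. Fredman, D. Willard. Surpassing the information theoretic bound with fusion trees. *J. Comput. Syst. Sci.* 47, 1993.
8. E. N. Gilbert. A comparison of signalling alphabets. *Bell Syst. Tech. J.* 31, 1952.
9. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.
10. A. Hoarau, C. Zhu, V. L. Nguyen. OPTIMUS-Prime: minimal and sufficient concept explanations for deep vision models. arXiv:2606.07180, 2026.
11. E. Lawler, J. K. Lenstra, A. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM J. Comput.* 9, 1980.
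12. J. Marques-Silva, T. Gerspacher, M. C. Cooper, A. Ignatiev, N. Narodytska. Explaining naive Bayes and other linear classifiers with polynomial time and delay. *NeurIPS*, 2020. arXiv:2008.05803.
13. A. Merino, T. Mütze. Traversing combinatorial 0/1-polytopes via optimization. *FOCS*, 2023.
14. U. Peled, B. Simeone. Polynomial-time algorithms for regular set-covering and threshold synthesis. *Discrete Appl. Math.* 12, 1985.
15. J. Sawada, A. Williams. Efficient oracles for generating binary bubble languages. *Electron. J. Combin.* 19(1), P42, 2012.
16. A. Shih, A. Choi, A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. *IJCAI*, 2018.
17. T. Uno. Two general methods to reduce delay and change of enumeration algorithms. NII Technical Report, 2003.

## A Appendix

### A.1 Proofs for Two Classes

**Proof of Proposition 1.** Let $\mathcal M(u,r)$ be the family of maximal subsets of $[u]$ of weight at most $r$. Let $\ell\le u$ be largest with $W_\ell\le r$. Then $[\ell]\in\mathcal M(u,r)$. Every other member has a largest element $i>\ell$ with $\delta(i)\le r$, and deleting $i$ leaves a member of $\mathcal M(i-1,r-\delta(i))$.

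Conversely, take such an $i$ and any $G\in\mathcal M(i-1,r-\delta(i))$. Since $i>\ell$, we have
$$W_{i-1}>r-\delta(i).\tag{3}$$
So $G$ omits some feature below $i$, and that feature cannot be added to $G\cup\{i\}$. The features above $i$ are at least as heavy, so they cannot be added either. Thus $G\cup\{i\}\in\mathcal M(u,r)$, and the bijection follows by induction on $u$. Finally, (3) says that $W_u>r$ at every non-root node, so its level is $K(r)$. At the root this holds by definition. ∎

**Proof of Proposition 2.** If $C\ge W_n$, the only explanation is empty. Assume $C<W_n$.

*Computing $K$.* For $e\ge0$, let $I_e=\{\ell:2^e\le W_\ell<2^{e+1}\}$ and $m_e=|I_{e-1}|+|I_e|$, with $I_{-1}=\emptyset$. Take $\ell\in I_e$. The features of $[\ell]$ outside $I_{e-1}\cup I_e$ form a prefix of weight less than $2^{e-1}$. The others, at most $m_e$ in number, weigh more than $2^{e-1}$ in total, and $\ell$ is the heaviest of them. Therefore
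$$W_\ell-W_{\ell-1}>2^{e-1}/m_e.$$
Let $p$ be the least power of two with $p\ge\max\{1,2m_e\}$. Cut the integers of $[2^e,2^{e+1})$ into $\min\{2^e,p\}$ equal cells. Each cell then contains at most one prefix sum. Store the value of $K$ at the left end of each cell.

For $r\ge1$, the leading bit of $r$ and a shift locate its cell, and $K(r)$ is the stored value or one more. Also $K(0)=0$. There are at most $\sum_e(4m_e+1)=O(n+b)$ cells, and one sweep fills them.

*Traversal.* The children of a node are obtained by trying $i=\ell+1,\ell+2,\dots$ until the first failure. So each step takes constant time. Following [17], we report nodes of even depth on entry and nodes of odd depth on exit. Of any two consecutive steps, at least one then makes a report.

*Output.* We maintain a permutation $A$ of $[n]$, initially the identity. At node $L$, the invariant is that $A[i]=i$ for $i\le u$ and that the last $|L|$ cells hold $L$. To enter the child $L\cup\{i\}$, swap $A[i]$ with $A[n-|L|]$. This preserves the invariant, since $i\le u\le n-|L|$. Undo the swap on leaving. The explanation of $L$ is the segment $A[\ell+1..n-|L|]$. ∎

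**Proof of Proposition 3.** Every node is entered in exactly one chunk and belongs to exactly one band. So Algorithm 1 reports each explanation once.

*There are $O(\theta)$ bands.* Since $H(W_q)\ge q$, equation (2) gives at most $n/\theta+1$ bands. Suppose next that $q_{s+1}\le n$. The $\theta$ features with indices in $(H(W_{q_s}),q_{s+1}]$ each weigh more than $W_{q_s}$. Hence $W_{q_{s+1}}>\theta W_{q_s}$ and $W_{q_s}<\delta(n)$. As $W_{q_1}\ge\delta(1)$, there are at most $b/\log_2\theta+3$ bands. One of these two bounds is $O(\theta)$, according to which term attains $\beta(n,b)$.

*Moves within a band.* Levels do not increase from parent to child. Fix a band that contains the level of some node. Let it start at $q=q_s$, and let $p$ be its largest level. For a node $v$, put $\varphi(v)=\min\{\ell_v,p\}$ if $\ell_v\ge q$. Otherwise let $\varphi(v)$ be the value at the parent of $v$.

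Across an edge from $v$ to its child $w$, the value of $\varphi$ changes only if $w$ is in the band. In that case $\varphi(w)=\ell_w\le\varphi(v)$, and
$$u_w\ge\ell_v\ge\varphi(v),\qquad H(r_w)\ge H(W_q)=q_{s+1}-\theta\ge\varphi(v)-\theta.$$
The children of $w$ correspond to the indices in $(\ell_w,\min\{u_w,H(r_w)\}]$. Writing $\deg w$ for their number, we get
$$\varphi(v)-\varphi(w)\le\deg w+\theta.$$
Charge $\deg w+\theta$ to each step that enters or leaves a node $w$. The pointer movement between two consecutive reports of the same band and chunk is then at most the charge of the intervening steps at nodes of that band. No step is used twice.

*Other work.* Replaying a chunk $O(\theta)$ times costs $O(n)$. The first pointer move of a chunk costs at most $n$. The moves from one band to a later one meet each band at most twice, and so cost $O(n)$ per chunk.

*Total.* Let $\mu=\lceil n/\theta\rceil$. The first $m$ chunks enter at most $m\mu$ nodes. The children of these nodes that have not yet been entered hang from the current root path. They add distinct features, so there are at most $n$ of them. The charges therefore total $O(m\mu\theta+n)$, and the whole cost of these chunks is $O(mn)$.

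At least half of the steps in any prefix of the traversal are entries. So if the $t$-th report occurs in chunk $m$, then $(m-1)\mu\le2t$, and $mn\le n+2t\theta$. Each update of $L$, and each unit move of $\ell^*$, flips at most one bit of the vector. This bounds the change cost, for real weights as well. For integer weights, Proposition 2 supplies each step in constant time. ∎

### A.2 Proof for Any Fixed Number of Classes

The case $k=2$ of Proposition 4 follows from Proposition 3, so let $d\ge2$ and $n\ge2$. We may assume that all $dn$ weights are distinct. Indeed, raising every budget by a small $\eta>0$, and then perturbing the weights upwards by less than $\eta/n$, preserves the free sets.

Write $\operatorname{Box}(\mathbf t)=\{i:\delta(i)\le\mathbf t\}$. Let $S\in\mathcal M$ have slack $\mathbf s=C-\delta(S)$. By maximality, $\operatorname{Box}(\mathbf s)\subseteq S$. For a number $\tau$, let $\mathbf s\vee\tau$ be the vector with coordinates $\max\{s_j,\tau\}$. As $\tau$ grows, a feature $x\notin\operatorname{Box}(\mathbf s)$ enters $\operatorname{Box}(\mathbf s\vee\tau)$ at time
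$$\tau(x)=\max\{\delta_j(x):\delta_j(x)>s_j\}.$$
These times are distinct. Call $x\in S\setminus\operatorname{Box}(\mathbf s)$ a *pivot* of $S$ if some $S'\in\mathcal M$ satisfies
$$x\in S\setminus S'\subseteq\operatorname{Box}(\mathbf s\vee\tau(x)),\qquad|S\setminus S'|\le d.\tag{4}$$

**Lemma 1.** *For every $\tau$ there is a vector $\mathbf t'$ with $\mathbf s\le\mathbf t'\le\mathbf s\vee\tau$ such that $S\cap\operatorname{Box}(\mathbf s\vee\tau)$ is the union of $\operatorname{Box}(\mathbf t')$ and some pivots of $S$.*

*Proof.* Let $\mathbf t'$ be the coordinatewise maximum of $\mathbf s$ and of the weight vectors of the non-pivots in $S\cap\operatorname{Box}(\mathbf s\vee\tau)$. It suffices to show that $\operatorname{Box}(\mathbf t')\subseteq S$.

Suppose that $y\in\operatorname{Box}(\mathbf t')\setminus S$. For each $j$ with $\delta_j(y)>s_j$, pick a non-pivot $x_j\in S$ with $\delta_j(x_j)\ge\delta_j(y)$. Note that $x_j\notin\operatorname{Box}(\mathbf s)$. Let $X$ be the set of these features. Then $(S\setminus X)\cup\{y\}$ is free, so it extends to some $S'\in\mathcal M$. The set $S\setminus S'$ lies in $X$, and it is nonempty because $S$ is maximal. Its element with the latest entry time satisfies (4). That element is a pivot, a contradiction. ∎

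The next lemma holds for any set family. It is a version, tolerating a few errors, of the fact that a trie with $N$ leaves has fewer than $N$ branching nodes. The girth argument is modelled on the analysis of greedy spanners [1].

Fix a linear order on $[n]$ and an integer $\gamma\ge1$, and let $m=\lceil\log_2n\rceil$. Let $\operatorname{dist}_x(F,F')$ count the elements of $F\triangle F'$ that come strictly after $x$. A *fork* is a pair $(F,x)$ with $F\in\mathcal M$ such that some witness $F'\in\mathcal M$ has $x\in F\triangle F'$ and $\operatorname{dist}_x(F,F')\le\gamma$. We call $x$ its *label*.

**Lemma 2.** *There is a set $\mathcal K$ of at most $3\cdot2^{\gamma+1}N$ forks such that, for every fork $(F,x)$, some $(F_0,x)\in\mathcal K$ has $\operatorname{dist}_x(F,F_0)\le2\gamma m$.*

*Proof.* Let $\mathcal K$ be a maximal set of forks in which any two with the same label $x$ have $\operatorname{dist}_x>2\gamma m$. Only its size needs to be bounded. Fix a witness for each fork in $\mathcal K$.

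Colour each element of $[n]$ red independently with probability $1/2$. A fork $(F,x)\in\mathcal K$ with witness $F'$ is *good* if $x$ is the last red element of $F\triangle F'$. This has probability at least $2^{-\gamma-1}$. Fix a colouring with at least $2^{-\gamma-1}|\mathcal K|$ good forks. It remains to show that there are at most $3N$ of them.

Call a good fork $(F,x)$ *rich* if at least $n$ members of $\mathcal M$ lie within $\operatorname{dist}_x\le\gamma m$ of $F$. For a fixed label these neighbourhoods are disjoint. So there are at most $N/n$ rich forks per label, and at most $N$ in all.

Suppose that more than $2N$ good forks are not rich. View each as an edge with label $x$ joining $F$ to its witness. Repeatedly deleting vertices of degree at most 2 leaves a nonempty multigraph $G$ of minimum degree at least 3. Observe that the ends of any edge with label at or before $x$ have $\operatorname{dist}_x\le\gamma$.

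We claim that $G$ has no cycle of length at most $2m$, including length 2. Let $x$ be the last label on such a cycle. Membership of $x$ changes an even number of times around the cycle, so it also changes on a second edge. Since $x$ is red, the label of that edge is not before $x$, and hence equals $x$. This gives two forks of $\mathcal K$ with label $x$ whose sets are at most $m$ edges apart on the cycle. They have $\operatorname{dist}_x\le\gamma m$, contradicting the choice of $\mathcal K$.

Now let $(F,x)$ be an edge of $G$ with the last label in $G$. By the girth and degree bounds, at least $2^m\ge n$ vertices lie within $m$ edges of $F$. All of them are within $\operatorname{dist}_x\le\gamma m$ of $F$. So $(F,x)$ is rich, a contradiction. ∎

**Lemma 3.** *Let $\kappa=2(4d^2+2d+1)$, and let $\theta$ be an integer with $\sqrt n\le\theta\le n$. If the members of $\mathcal P\subseteq\mathcal M$ have pairwise distance greater than $\kappa\theta$, then*
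$$|\mathcal P|=O\big((n/\theta)^d(1+N/\theta)\big).$$

*Proof.* Any set is within $\rho=\kappa\theta/2$ of at most one member of $\mathcal P$.

In each coordinate, *mark* every $\theta$-th weight in increasing order, and also $\infty$. This gives at most $2n/\theta$ marks per coordinate. Let $\bar{\mathbf t}$ denote $\mathbf t$ rounded up to marks. Rounding adds at most $d\theta$ features to a box.

If $S\in\mathcal P$ has fewer than $\theta$ pivots, apply Lemma 1 with $\tau$ above all weights. It shows that $S$ is within $(d+1)\theta\le\rho$ of a box with marked coordinates. So there are at most $(2n/\theta)^d$ such members.

For the other members we use several orders on the features. A *template* consists of a nonempty set $J\subseteq[d]$ and a mark $g_j$ for each $j\notin J$. Its order begins with the features that satisfy $\delta_j(i)\le g_j$ for all $j\notin J$, sorted by increasing $\max_{j\in J}\delta_j(i)$. The remaining features follow in index order. For each template, fix a set $\mathcal K$ given by Lemma 2 with $\gamma=d^2$.

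Let $S\in\mathcal P$ have at least $\theta$ pivots, and let $x$ be one of the $\theta$ pivots with the earliest entry times. Put
$$\tau=\tau(x),\qquad\mathbf t=\mathbf s\vee\tau,\qquad J=\{j:s_j<\tau\},\qquad g_j=\bar s_j\quad(j\notin J).$$
Then $x\in\operatorname{Box}(\mathbf t)$, $J\ne\emptyset$, and $\max_{j\in J}\delta_j(x)=\tau$. Let $I$ be the initial segment that ends at $x$ in the order of this template. It is the box with bound $\tau$ on $J$ and bounds $\bar s_j$ elsewhere. So $I$ contains $\operatorname{Box}(\mathbf t)$ and at most $d\theta$ other features.

*The part outside $I$.* Take $S'$ as in (4). Then $S\setminus S'\subseteq I$. Since $S'$ is free,
$$\delta(S'\setminus S)\le\mathbf s+\delta(S\setminus S')\le(d+1)\mathbf t.$$
For each $j$, at most $d$ features of $S'\setminus S$ can therefore have $\delta_j>t_j$. Thus at most $d^2$ of them lie outside $I$, and $(S,x)$ is a fork. Lemma 2 gives $(F_0,x)\in\mathcal K$ such that $S\setminus I$ is within $2d^2m\le4d^2\theta$ of $F_0\setminus I$. Here we used $m\le2\sqrt n$.

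*The part inside $I$.* Take $\mathbf t'$ from Lemma 1. At most $\theta$ pivots lie in $\operatorname{Box}(\mathbf t)$, by the choice of $x$. So $S\cap I$ is within $d\theta+\theta+d\theta$ of $\operatorname{Box}(\bar{\mathbf t}')$.

Together, these estimates put $S$ within $\rho$ of
$$(F_0\setminus I)\cup\operatorname{Box}(\bar{\mathbf t}').\tag{5}$$
For $j\notin J$ we have $s_j\le t'_j\le\max\{s_j,\tau\}=s_j$, so $\bar t'_j=g_j$. Hence $J$ and $\bar{\mathbf t}'$ determine the template, and the triple $(J,\bar{\mathbf t}',(F_0,x))$ determines the set (5).

There are at most $2^d(2n/\theta)^d\cdot3\cdot2^{d^2+1}N$ such triples. Each arises from at most one member of $\mathcal P$. Each member with at least $\theta$ pivots yields $\theta$ distinct triples, one for each choice of $x$. So there are $O((n/\theta)^dN/\theta)$ such members. ∎

**Proof of Proposition 4.** Listing a minimum spanning tree of $\mathcal M$ in preorder costs at most twice its weight. That weight is $\sum_{\Delta=0}^{n-1}(c_\Delta-1)$, where $c_\Delta$ is the number of components obtained by joining sets at distance at most $\Delta$.

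Let $\theta_0=\lceil n^{d/(d+1)}\rceil$. The terms with $\Delta<\kappa\theta_0$ contribute $O(N\theta_0)$. For larger $\Delta$, apply Lemma 3, with $\theta=\lfloor\Delta/\kappa\rfloor$, to one representative of each component. This gives
$$c_\Delta=O\big(\min\{N,(n/\Delta)^d\}+Nn^d/\Delta^{d+1}\big).$$
Since $d\ge2$, the first part sums to
$$O\Big(\int_0^\infty\min\{N,(n/z)^d\}\,dz\Big)=O(nN^{1-1/d}).$$
The second part sums to $O(N(n/\theta_0)^d)=O(Nn^{d/(d+1)})$. Substituting $d=k-1$ completes the proof. ∎

### A.3 Proof of the Lower Bounds

**Proof of Proposition 5.** By Section 2, it suffices to construct systems (1). Let $g,D,h$ be positive integers, let $Q=(D+1)^g$, and let $\mathbf 1$ be the all-ones vector. Every budget below is a multiple of $\mathbf 1$.

*Blocks.* For $j\in[d]$ and $0\le s<g$, block $(j,s)$ has $D$ features. Each weighs $(D+1)^s$ in coordinate $j$, and $0$ elsewhere. The blocks $(j,s)$ with $s<\sigma$ have total weight $(D+1)^\sigma-1$. We start with budget $C_0=Q-1$, for which there is one maximal free set.

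*Selectors.* Let $\sigma(1),\sigma(2),\dots$ run cyclically through $\{0,\dots,g-1\}^d$, and put $B_t=4^tQ$. In round $t=1,\dots,h$, raise the budget to $C_t=C_{t-1}+B_{t-1}$. Add two features $z_t$ and $a_t$, with
$$\delta(z_t)=B_{t-1}\mathbf 1,\qquad\delta_j(a_t)=C_t-\big((D+1)^{\sigma_j(t)}-1\big).$$
By induction, after round $t$ both the budget and the total weight are below $B_t$ in every coordinate. Both new features weigh at least $B_{t-1}$ in every coordinate, so they do not fit together. The maximal free sets after round $t$ are therefore of three kinds:

- $z_t$ together with any maximal free set of the previous round;
- $a_t$ together with exactly the blocks $(j,s)$ with $s<\sigma_j(t)$, since these use up the remaining budget and every other feature exceeds it;
- possibly the set of all older features.

After round $h$ there are at most $2h+1$ maximal free sets. They include, for each $t\in[h]$,
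$$S_t=\{a_t,z_{t+1},\dots,z_h\}\cup\bigcup\{\text{block }(j,s):s<\sigma_j(t)\}.$$
Let $t\ne t'$. If $\sigma(t)\ne\sigma(t')$, then $S_t$ and $S_{t'}$ differ in a whole block. Otherwise they differ in at least $|t-t'|\ge g^d$ of the $z$'s.

*Item 3.* Take $h=g^d$ and $D=\lfloor n/(2dg)\rfloor$. This uses $dgD+2h\le n$ features, and we pad with features of weight zero. We have $h\le N\le2h+1$, and the $S_t$ are pairwise at distance at least $D$. By the triangle inequality, every order costs at least $D(h-1)=\Omega(nN^{1-1/d})$.

*Replication.* For the other two items, assume that $D\le\min\{g^d,3h\}$. The $S_t$ are again pairwise at distance at least $D$.

We need a code, which we obtain by a random form of the Gilbert–Varshamov argument (cf. [8]). Choose $y_1,\dots,y_h$ independently and uniformly from $\{1,\dots,2^{12h}\}$. For $X\subseteq[h]$, let
$$Z(X)=2^{13h}-1-\sum_{p\in X}y_p\ \ge0.$$
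Let $X\ne X'$, say with $p\in X\setminus X'$. Given the other $y$'s, the value $Z(X')$ is fixed and the lowest $12h$ bits of $Z(X)$ are uniform. By Hoeffding's inequality, the two numbers differ in at most $3h$ bits with probability at most $e^{-3h/2}<4^{-h}$. There are fewer than $4^h$ pairs, so we can fix the $y_p$ such that every pair differs in more than $3h$ bits.

Let $B=B_h$. Add *binary* features of weights $2^iB\mathbf 1$ for $0\le i<13h$, and *message* features of weights $y_pB\mathbf 1$ for $p\in[h]$. Raise the budget to $(2^{13h}-1)B+C_h$.

For each $X$ and $t$, take the message features of $X$, the binary features that spell $Z(X)$, and $S_t$. This is a maximal free set, because $C_h<B$. These $h2^h$ sets are pairwise at distance at least $D$.

It remains to bound $N$. Consider a maximal free set with message part $X$. Its new features weigh a multiple of $B$, which is at most $(2^{13h}-1)B$.

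- If equality holds, its binary part spells $Z(X)$, and its old part is one of the at most $2h+1$ earlier maximal free sets.
- Otherwise, all the old features fit, so it contains them all. Its binary part is then a maximal subset of $\{2^i:i<13h\}$ with sum at most some integer $R$ determined by $X$. There are at most $13h+1$ such subsets. Indeed, if $R\ge2^{13h}$ only the full set qualifies. If not, the subset either spells $R$, or is determined by the highest bit at which it differs from $R$, since it must contain all lower bits.

Thus $h2^h\le N\le(15h+2)2^h\le17h2^h$, and
$$\operatorname{chg}(\mathcal M)\ge D(h2^h-1)\ge DN/34.$$
The system has $dgD+16h$ features, and all its numbers are below $2^{15h}(D+1)^g$.

*Item 1.* Take $g=\lfloor(n/(2d))^{1/(d+1)}\rfloor$, $D=g^d$ and $h=\lfloor n/32\rfloor$. Then $D=\Omega(n^{1-1/k})$.

*Item 2.* Take $d=1$, $h=\lfloor\min\{n,b\}/32\rfloor$ and
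$$g=D=\big\lfloor\min\{\sqrt{n/2},\ b/(2\log_2b)\}\big\rfloor.$$
Then $D=\Omega(\beta(n,b))$. All numbers have at most $b$ bits, because $15h+D\log_2(D+1)\le b$.

In both cases $D\le3h$ for large parameters, and at most $n$ features are used. Padding with features of weight zero completes the proof. ∎
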